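# The cost of continuity in spectrally-decomposed models of quantum Gibbs states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectrally-decomposed models represent a mixed state by a unitary and a classical distribution. Sbahi et al. proposed to carry learning guarantees from quantum exponential families over to such models through a smooth re-parameterization, exact or approximate. We determine, up to a constant factor in the worst case, how accurate a continuous re-parameterization can be when neither the circuit size nor the classical distribution is restricted. Every compact continuous $p$-parameter family admits one whose relative-entropy learning loss at each state $\sigma$ is at most $6\log(1+\sqrt p\,\|\sigma\|)$ plus an arbitrarily small constant, where $\|\sigma\|$ is the largest eigenvalue. For $p\ge3$, some exponential families force a loss of this order. For $n$ non-interacting spins in unit fields, the optimal worst-case loss jumps at inverse temperature $\frac12\log n$ from superpolynomially small to at least $\log(n+1)-o(1)$. Finally, for bounded-degree Pauli Hamiltonians at fixed temperature and large $n$, we construct re-parameterizations with any loss $\varepsilon\ge e^{-cn}$ and Lipschitz constant $\mathrm{poly}(n,1/\varepsilon)$. A power of $1/\varepsilon$ is necessary already for non-interacting spins.

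## I. Introduction

Variational models of thermal states commonly take one of two forms. A *quantum exponential family* parameterizes the Hamiltonian linearly. Its learning loss is convex, which leads to sample-efficiency guarantees [1], but its gradients involve a quantum partition function. A *spectrally-decomposed* model, such as a Quantum Hamiltonian-Based Model (QHBM) [2] or the product spectrum ansatz [3], parameterizes eigenvectors and eigenvalues separately. Its partition function is classical, but convexity is lost.

Sbahi et al. [4] proposed a way to obtain both advantages. The natural gradient flow does not depend on coordinates, so guarantees for an exponential family should pass to a QHBM that smoothly re-parameterizes it. They observed that an exact re-parameterization may be unrealistic, and suggested that an approximate one could serve instead.

In this work, we ask how good such an approximation can be. Each state on its own has an exact spectral decomposition. The difficulty lies in choosing the basis *continuously* across the family.

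It is well known that exact eigenvectors can fail to be continuous [5, 6, 7], and Lin [8] studied approximate diagonalization in operator norm. Closest to our question, Heightman et al. [9] showed that topology obstructs continuous pure-state models of families of ground states, and that operator-valued models evade the obstruction. These results do not determine the loss of a QHBM. Such a model can spread its weight over many basis vectors and move that weight as the parameters change. Moreover, relative entropy barely notices a few wrong eigenvectors out of exponentially many.

We find that the obstruction survives for QHBMs, but that thermal entropy suppresses it at a rate we determine. The crossover occurs at min-entropy $\frac12\log p$. The factor $\frac12$ arises because a rank loss of $k$ has codimension of order $k^2$. The same count underlies Toms' construction of a nuclear $C^*$-algebra without uniform property $\Gamma$ [10].

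## II. Overview of contributions

### A. The optimal loss of a continuous model

Theorem IV.1 shows that the cost of continuity is
$$\Theta\big(\log(1+\sqrt p\,\|\sigma\|)\big)$$
in the worst case over $p$-parameter families, $p\ge3$. The Hilbert space dimension does not appear. The upper bound is attained by orthogonal iteration from a generic starting basis. The lower bound holds for every circuit architecture and every classical distribution.

Product states already show the effect (Theorem IV.2). For $n$ independent spins at zero temperature, the optimal worst-case loss is exactly $\log(n+1)$. Appending $\frac12\log_2n+O(1)$ maximally mixed qubits is necessary and sufficient to bring it below $1/2$.

### B. Accuracy versus conditioning

For bounded-degree Hamiltonians at fixed temperature, $\|\sigma\|$ is exponentially small, so continuity alone costs almost nothing. We therefore also control the Lipschitz constant of the unitary. Theorem V.1 shows that a polynomial Lipschitz constant suffices for any inverse-polynomial loss, with no assumption on level spacings. Theorem V.2 shows that non-interacting spins require a Lipschitz constant growing at least as $\varepsilon^{-1/2}$. We do not match the two exponents.

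## III. Background

### A. Loss functions for a fixed basis

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $X_{\rm off}$ for the off-diagonal part of a matrix. Logarithms are natural. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

A spectrally-decomposed state on $\mathbb C^N$ is $\rho=U\,\mathrm{diag}(q)\,U^\dagger$. Optimizing over all distributions $q$ gives the *learning loss* and the *sampling loss*,
$$\mathcal L(\sigma,U)=\min_qD(\sigma\|\rho),\qquad \mathcal L'(\sigma,U)=\min_qD(\rho\|\sigma).$$
These correspond to the two objectives of [4]. If $u_i$ are the columns of $U$, the first minimum is attained at $q_i=\langle u_i|\sigma|u_i\rangle$ and equals $S(q)-S(\sigma)$, the relative entropy of coherence [11]. It is jointly continuous, convex in $\sigma$, and at most $\log N$. In either order, relative entropy is at least $\|\sqrt\sigma-\sqrt\rho\|_2^2$, so
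$$\mathcal L,\ \mathcal L'\ \ge\ \|(U^\dagger\sqrt\sigma\,U)_{\rm off}\|_2^2. \tag{1}$$

### B. Exponential families and their re-parameterizations

An exponential family is
$$\sigma_\mu=e^{-\beta K_\mu}/Z_\mu,\qquad K_\mu=\sum_{l=1}^p\mu_lE_l, \tag{2}$$
with Hermitian $E_l$ and $\mu$ in a compact convex set. We call it a *Pauli family of degree $g$* if $\mu\in[-1,1]^p$, the $E_l$ are non-identity Pauli strings on $n$ qubits, and at most $g$ of them act on each qubit. This includes the lattice families of [4].

A continuous map from $\mu$ to the parameters of a QHBM gives a continuous map $\mu\mapsto U(\mu)$. We call any such unitary-valued map a *continuous model*. It is $\Lambda$-Lipschitz if $\|U(\mu)-U(\mu')\|\le\Lambda\|\mu-\mu'\|_\infty$. For a circuit of Pauli rotations, $\Lambda$ is at most the sum of the Lipschitz constants of the angles.

## IV. Continuous modeling of families of states

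### A. The optimal learning loss

**Theorem IV.1.**

**(a)** *Let $\mu\mapsto\sigma_\mu$ be a continuous family of states on a compact set $\mathcal X\subset\mathbb R^p$, and let $\eta>0$. There is a smooth model $U$ such that*
$$\mathcal L(\sigma_\mu,U(\mu))\le6\log(1+\sqrt p\,\|\sigma_\mu\|)+\eta\qquad\text{for all }\mu\in\mathcal X.$$

**(b)** *For all integers $p\ge3$ and $r\ge1$, there is an exponential family with at most $p$ parameters on which every continuous model has a point $\mu$ satisfying*
$$\frac1{2r}\le\|\sigma_\mu\|\le\frac1r,\qquad\mathcal L(\sigma_\mu,U(\mu))\ge\frac17\log\Big(1+\frac{\sqrt p}r\Big).$$

The proofs are in Appendices A and B. For intuition, let $\sigma_\mu$ be maximally mixed on a moving subspace of dimension $r$, and project $r$ fixed generic vectors onto that subspace. They lose $k$ dimensions on a set of real codimension $2k^2$. A $p$-parameter family thus loses at most about $\sqrt p$ directions, each of weight $1/r$. Topology can force this many to be lost.

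### B. Applications

#### 1. Non-interacting spins

For $h=(h_1,\dots,h_n)\in(S^2)^n$, consider
$$\sigma_h=\bigotimes_{i=1}^n\frac{e^{\beta\,h_i\cdot(X,Y,Z)}}{2\cosh\beta}. \tag{3}$$
These states belong to every Pauli family that contains all single-qubit terms. Let $\mathcal L^*(n,\beta,r)$ be the infimum, over continuous models, of the maximal learning loss on $\sigma_h\otimes I_r/r$. The value $\beta=\infty$ denotes the ground states.

**Theorem IV.2.** *Put $\nu=ne^{-2\beta}$. Then:*

**(a)** $(1-\nu)\log(n+1)-(2\beta+1)\nu\ \le\ \mathcal L^*(n,\beta,1)\ \le\ 6\sqrt{3n}\,(1+e^{-2\beta})^{-n}$.

**(b)** $\mathcal L^*(n,\infty,1)=\log(n+1)$.

**(c)** $\frac12\min\{1,\lfloor\sqrt n\rfloor/r\}\ \le\ \mathcal L^*(n,\infty,r)\ \le\ 6\sqrt{3n}/r$.

The proof is in Appendix B. Set $\beta=b\log n$ in (a). For $b<\frac12$, the optimal loss is at most $\exp(-(1-o(1))n^{1-2b})$. For $b>\frac12$, it is at least $\log(n+1)-o(1)$, although every state in the family has an exact depth-one QHBM.

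#### 2. Local many-body states

**Corollary IV.3.** *Every state in a Pauli family of degree $g$ satisfies $\|\sigma_\mu\|\le(1+e^{-2\beta g})^{-n}$. Hence the family has a smooth model with learning loss at most $7\sqrt{gn}\,(1+e^{-2\beta g})^{-n}$ everywhere.*

*Proof.* Let $E_0$ be the ground energy of $K_\mu$. Take a ground state and replace each qubit, independently with probability $2u\le1$, by a maximally mixed one. The energy rises by at most $2ugn$. By additivity of the minimal output entropy of the depolarizing channel [12], the entropy is at least $nh_2(u)$, where $h_2$ is the binary entropy. The Gibbs variational principle gives
$$-\log\|\sigma_\mu\|=\log Z_\mu+\beta E_0\ge n\max_{u\le1/2}\,[h_2(u)-2\beta gu]=n\log(1+e^{-2\beta g}).$$
Apply Theorem IV.1(a) with $p\le gn$. ∎

Thus, for fixed $g\ge3$, accurate continuous models exist for all Pauli families of degree $g$ when $\beta$ is a small multiple of $\log n$. They fail to exist for some such families when $\beta$ is a large multiple of $\log n$.

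#### 3. Deterministic optimizers

Run the mirror descent algorithm of [4] on a smooth QHBM, with exact gradients, a fixed initialization, fixed step sizes and any fixed number of steps. Its output is continuous in the target. By Theorem IV.2(a), at $\beta=b\log n$ with $b>\frac12$, some product state is left with learning loss at least $\log(n+1)-o(1)$. That state can depend on the initialization and the number of steps, so the bound does not rule out success from random starts.

## V. Well-conditioned re-parameterization

### A. Motivation

A discrete optimizer can only imitate a coordinate-invariant flow if the change of coordinates is not too steep. Theorem IV.1 gives no such control. Derivatives of exact eigenvectors are governed by inverse level spacings, which can be exponentially large. The next result removes all dependence on these spacings.

### B. Upper and lower bounds

**Theorem V.1.** *Consider the family (2) on $n$ qubits, with $\|E_l\|\le1$ and $\mu\in[-1,1]^p$. For $0<\varepsilon<1$, put $B=(2+n+p+\beta)/\varepsilon$. There is a $B^C$-Lipschitz model whose learning and sampling losses are both at most $\varepsilon$ at every $\mu$ with $\|\sigma_\mu\|\le B^{-C}$.*

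For a Pauli family with fixed $g$ and $\beta$, Corollary IV.3 shows that the condition on $\|\sigma_\mu\|$ holds everywhere, provided $n$ is large and $\varepsilon\ge e^{-c(g,\beta)n}$. The construction, in Appendix C, passes fixed random vectors through soft energy filters and orthonormalizes them.

**Theorem V.2.** *Restrict (3) to uniform fields $h_1=\dots=h_n\in S^2$, at any $0<\beta<\infty$. For every $\Lambda$-Lipschitz model, the average over $S^2$ of either loss is at least*
$$c\,\frac{n\,(1-\operatorname{sech}\beta)}{(n+\Lambda)^2}.$$

The proof is in Appendix D. In particular, the exponentially small loss of Corollary IV.3 can require an exponentially large Lipschitz constant.

## VI. Discussion & Outlook

We have determined how accurately the re-parameterization proposed in [4] can be carried out over a whole family. For bounded-degree Hamiltonians at fixed temperature, it is possible with inverse-polynomial loss and polynomial conditioning. In general, polynomial conditioning permits nothing better. At inverse temperatures of order $\log n$, it can fail even for product states.

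These obstructions are global. They do not affect an asymptotic analysis near a single target with simple spectrum, where exact smooth eigenvectors exist. Our constructions, in turn, are existence results. We do not bound their circuit size, and we do not show that they preserve the information metric or the Fisher efficiency studied in [4]. Those questions remain open, as does the optimal exponent of $1/\varepsilon$ in Theorem V.1.

## Appendix A: Orthogonal iteration from a generic basis

We prove Theorem IV.1(a). The link between orthogonal iteration and rank conditions on the starting basis is classical [13].

Since $\mathcal L$ is uniformly continuous, we may assume that $\sigma_\mu$ is smooth and of full rank on an open neighborhood of $\mathcal X$. Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues, with $\lambda_{N+1}=0$. Let $P_k$ project onto the top $k$ eigenvectors. It is smooth on the open set $\Omega_k=\{\lambda_k>\lambda_{k+1}\}$. Put $a=\lfloor\sqrt p\rfloor$, so that $a^2\ge\lfloor p/2\rfloor$.

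**1. Choosing the starting basis.** For an $N\times N$ matrix $G$, let $G_j$ consist of its first $j$ columns. Fix $k$ and $t\ge0$ with $k+t\le N$. In a local frame of $\operatorname{ran}P_k$, the map $(\mu,G)\mapsto P_k(\mu)G_{k+t}$ is a submersion onto $\mathbb C^{k\times(k+t)}$. The matrices of rank $k-d$ form a submanifold of real codimension $2d(t+d)$. If this exceeds $p$, their preimage projects to a null set of matrices $G$.

Fix an invertible $G$ outside all these null sets. Then, throughout $\Omega_k$,
$$\operatorname{rank}(P_kG_{k+t})\ge k-d_{k,t},\qquad d_{k,t}=\min\{k,\lfloor a^2/(t+1)\rfloor\}. \tag{A1}$$
Only the spans of the $G_j$ matter, so we may take $G$ unitary. Let $U(\mu)$ be the Gram–Schmidt orthonormalization of $\sigma_\mu^mG$, for a large integer $m$. It is smooth in $\mu$.

**2. Tail bounds.** Fix $0<\gamma<1$ and $k<N$. On the compact set $\{\mu\in\mathcal X:\lambda_k-\lambda_{k+1}\ge\gamma\}$, the top $k-d_{k,t}$ singular values in (A1) are at least some $s>0$. We can choose one $s$ for all $k$ and $t$.

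Hence $\operatorname{ran}G_{k+t}$ contains a subspace of dimension $k-d_{k,t}$ on which $\|P_kv\|\ge s\|v\|$. For such $v$,
$$\|(I-P_k)\sigma^mv\|^2\le\delta\,\|\sigma^mv\|^2,\qquad\delta=(1-\gamma)^{2m}/s^2.$$
The vectors $\sigma^mv$ lie in the span of $u_1,\dots,u_{k+t}$. Therefore
$$\tau_t:=\sum_{i>k+t}\langle u_i|P_k|u_i\rangle\le d_{k,t}+k\delta. \tag{A2}$$

**3. Flat spectra.** Give weight $1$ to each index $i\le k+a$, and weight $a^2/t^2$ to $i=k+t$ for $t>a$. The total weight is at most $k+2a$. Use the normalized weights as the model distribution. Summation by parts and (A2) give
$$\begin{aligned}\mathcal L(P_k/k,U)&\le\log\Big(1+\frac{2a}k\Big)+\frac2k\sum_{t=a}^{N-k-1}\tau_t\log\frac{t+1}t\\&\le\log\Big(1+\frac{2a}k\Big)+\frac2k\int_a^\infty\min\Big\{k,\frac{a^2}y\Big\}\frac{dy}y+2\delta\log N.\end{aligned}$$
Put $x=a/k$. The middle term equals $2x$ for $x\le1$ and $2+2\log x$ for $x\ge1$. In both cases it is at most $4\log(1+x)$. Thus
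$$\mathcal L(P_k/k,U)\le6\log(1+a/k)+2\delta\log N. \tag{A3}$$
This also holds for $k=N$, where the loss vanishes.

**4. General spectra.** Write $\sigma=\sum_kw_kP_k/k$ with $w_k=k(\lambda_k-\lambda_{k+1})$. Then $\sum_kw_k=1$ and $\sum_kw_k/k=\|\sigma\|$. The terms with gap below $\gamma$ have total weight at most $N^2\gamma$. Convexity of $\mathcal L$, (A3) and Jensen's inequality give
$$\mathcal L(\sigma,U)\le6\log(1+a\|\sigma\|)+(2\delta+N^2\gamma)\log N.$$
Choose $\gamma$ small and then $m$ large. ∎

## Appendix B: Topological lower bounds

Let $\psi_h$ be the ground state in (3), and let $\mathcal E$ be the line bundle $\mathbb C\psi_h$ over $(S^2)^n$. The cohomology ring of the base is $\mathbb Z[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$. With suitable orientations, $c_1(\mathcal E)=x:=\sum_ix_i$. So no nonzero multiple of $x^j$ vanishes for $j\le n$. Applying a continuous unitary does not change the isomorphism class of a bundle.

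### 1. Spreading of a pure state

The next proof uses the covering argument behind the Schwarz genus, as in [14].

**Lemma B.1.** *For every continuous $U$, there is an $h$ with $|\langle u_i|\psi_h\rangle|^2\le1/(n+1)$ for all $i$.*

*Proof.* Sort these probabilities as $q_{(1)}\ge q_{(2)}\ge\cdots$, and suppose that $q_{(1)}>1/(n+1)$ everywhere. Since $q_{(n+1)}\le1/(n+1)$, the open sets $O_j=\{q_{(j)}>q_{(j+1)}\}$, $1\le j\le n$, cover the base.

On $O_j$, the set of indices of the $j$ largest probabilities is locally constant. Let $i$ be its least element. Then $|\psi_h\rangle\langle\psi_h|u_i\rangle$ is a continuous nonvanishing section of $\mathcal E$ on $O_j$. So $x$ vanishes on each of $n$ open sets that cover the base. This forces $x^n=0$, a contradiction. ∎

### 2. Off-diagonal weight of a projector

We use the following consequence of the Thom–Porteous formula [15]. Let $\mathcal F$ be a complex vector bundle of rank $r$ over a compact manifold, and let $1\le k\le r$. If
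$$\det[c_{k+j-i}(\mathcal F)]_{1\le i,j\le k}\ne0, \tag{B1}$$
then any $r$ continuous sections span at most $r-k$ dimensions at some point.

**Lemma B.2.** *Let $Q$ be a continuous family of rank-$r$ projectors on $\mathbb C^N$, $r<N$, whose range satisfies (B1). Then $\|Q_{\rm off}\|_2^2\ge k/2$ at some point.*

*Proof.* We compare $Q$ with a trivial bundle that has nearly the same diagonal. Fix a real $N\times r$ matrix $W$ whose $r\times r$ minors $\det W_J$ are all nonzero. For $t\in\mathbb R^N$, let $R(t)$ project onto the range of $e^{\mathrm{diag}(t)/2}W$. The diagonal of $R(t)$ is the gradient of
$$\log\det(W^{\mathsf T}e^{\mathrm{diag}(t)}W)=\log\sum_{|J|=r}(\det W_J)^2\,e^{\sum_{i\in J}t_i}.$$
This is the log-partition function of a classical exponential family supported on all $r$-subsets. By the mean parameterization theorem [16], its gradient maps $\{\sum_it_i=0\}$ homeomorphically onto $\{q\in(0,1)^N:\sum_iq_i=r\}$. Call the inverse $t(q)$.

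Let $q$ be the diagonal of $Q$. For small $\eta>0$, put $q'_i=(1-\eta)q_i+\eta r/N$ and $R=R(t(q'))$. The columns of $Qe^{\mathrm{diag}(t(q'))/2}W$ are $r$ continuous sections of $\operatorname{ran}Q$. At some point, therefore, $\operatorname{rank}QR\le r-k$. There,
$$\|Q-R\|_2^2=2r-2\operatorname{tr}QR\ge2k.$$
Since $Q$ and $R$ are projectors, $\|Q_{\rm off}\|_2^2=\sum_iq_i(1-q_i)$ and $\|R_{\rm off}\|_2^2=\sum_iq_i'(1-q_i')$. Hence $\|Q-R\|_2\le2\|Q_{\rm off}\|_2+o(1)$, uniformly as $\eta\to0$. Compactness completes the proof. ∎

### 3. Proof of Theorem IV.2

The upper bounds in (a) and (c) follow from Theorem IV.1(a) with $p=3n$.

At the point given by Lemma B.1, measuring $\psi_h$ in the basis $U$ gives entropy at least $\log(n+1)$. The weight of $\psi_h$ in $\sigma_h$ is at least $1-\nu$, and $S(\sigma_h)\le(2\beta+1)\nu$. Concavity of entropy gives the lower bounds in (a) and (b).

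For the upper bound in (b), let $\Pi$ project onto the symmetric subspace, which has dimension $n+1$. We have $\Pi\psi_h\ne0$, because a product of nonzero linear forms is a nonzero polynomial. Put $\phi_h=\Pi\psi_h/\|\Pi\psi_h\|$, and let $v$ be the unit vector along $\psi_h+\phi_h$. The reflection $I-2vv^\dagger$ does not depend on the phase of $\psi_h$, is continuous in $h$, and sends $\psi_h$ to $-\phi_h$. Set $U=(I-2vv^\dagger)U_0$, where the first $n+1$ columns of the fixed unitary $U_0$ span $\operatorname{ran}\Pi$. Then $U^\dagger\psi_h$ has at most $n+1$ nonzero entries, so the loss is at most $\log(n+1)$.

For the lower bound in (c), put $k=\min\{r,\lfloor\sqrt n\rfloor\}$ and $Q=U^\dagger(|\psi_h\rangle\langle\psi_h|\otimes I_r)U$. The range of $Q$ is isomorphic to $\mathcal E^{\oplus r}$, so the class in (B1) is
$$\det\Big[\binom r{k+j-i}\Big]_{1\le i,j\le k}\;x^{k^2}.$$
By the dual Jacobi–Trudi identity, the determinant counts semistandard $k\times k$ tableaux with entries at most $r$. It is positive because $k\le r$. Since $k^2\le n$, the class is nonzero. At the point given by Lemma B.2, the loss is
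$$\frac1r\sum_iq_i\log\frac1{q_i}\ge\frac1r\sum_iq_i(1-q_i)\ge\frac k{2r}.\qquad∎$$

### 4. Proof of Theorem IV.1(b)

We exhibit zero-temperature states with $\|\sigma\|=1/r$ and a constant better than $1/7$. Uniform continuity of $\mathcal L$ then gives the claim at a finite $\beta$ depending only on $p$ and $r$.

Suppose first that $\sqrt p<2r$. Take the family of all single-qubit terms on $n=\lfloor p/3\rfloor$ qubits, together with an idle register of dimension $r$. Then $\min\{r,\lfloor\sqrt n\rfloor\}\ge\sqrt p/(2\sqrt3)$. Theorem IV.2(c) gives loss at least $\sqrt p/(4\sqrt3\,r)$, and $4\sqrt3<7$.

Otherwise, put $N=\lfloor\sqrt p\rfloor\ge2r$, and take all Hamiltonians $0\preceq K\preceq I$ on $\mathbb C^N$. For a rank-$r$ projector $P$, the Gibbs state of $K=I-P$ tends to $P/r$. Consider the self-map of the Grassmannian
$$P\mapsto U(K)^\dagger P\,U(K),\qquad K=I-P.$$
Replacing $U(K)$ by $U(tK)$, $0\le t\le1$, shows that it is homotopic to a diffeomorphism. It has nonzero degree and is therefore onto. In particular, its image contains the projector onto $r$ Fourier basis vectors, whose diagonal is constant. The loss there is $\log(N/r)$. This is at least $\frac12\log(1+\sqrt p/r)$, because $\sqrt p\le3N/2$ and $N/r\ge2$. ∎

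## Appendix C: Construction of a Lipschitz model

### 1. Tools

**Polar factors.** Suppose that $A^\dagger A\succeq s^2I$. Write $A=VS$ with $S=(A^\dagger A)^{1/2}$, and put $\operatorname{pol}(A)=V$. Differentiation gives
$$dV=V\Omega+(I-VV^\dagger)\,dA\,S^{-1},\qquad S\Omega+\Omega S=V^\dagger dA-dA^\dagger V.$$
So the derivative of $\operatorname{pol}$ has norm at most $2/s$, for both $\|\cdot\|$ and $\|\cdot\|_2$. For Hermitian $X$ and $Y$, differentiating $\operatorname{pol}(e^{itX}Ae^{-itY})=e^{itX}Ve^{-itY}$ gives
$$\|XV-VY\|_2\le\frac2s\|XA-AY\|_2. \tag{C1}$$

**Gaussian matrices.** Let $g_i$ be independent standard real Gaussians. We use two published bounds.

1. If $Y=\sum_ig_iY_i$ has both dimensions at most $N$, and $\|\mathbb EY^\dagger Y\|,\|\mathbb EYY^\dagger\|\le w$, then $\Pr[\|Y\|\ge t]\le2Ne^{-t^2/2w}$ [18].

2. Let $X=X_0+\sum_ig_iX_i$ be Hermitian of size $d$, with $\|\sum_{i\ge1}X_i^2\|\le1$. Suppose that $\sum_{i\ge1}|\operatorname{tr}X_iY|^2\le v^2\|Y\|_2^2$ for all $Y$. Let $X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes(\ell_i+\ell_i^\dagger)$, where the $\ell_i$ are free creation operators, $\ell_i^\dagger\ell_j=\delta_{ij}$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within $C(v^{1/2}\log^{3/4}d+vt)$ of the spectrum of $X_{\rm free}$ [17].

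We now prove Theorem V.1. By increasing $B$, assume that it is an integer larger than a suitable absolute constant. Put
$$\eta=B^{-8},\qquad\gamma=\eta^5,\qquad H=\beta K_\mu,\qquad N=2^n.$$
We construct an $O(\gamma^{-6})$-Lipschitz model that is accurate wherever $\|\sigma_\mu\|\le\gamma^4$. We may assume $N\ge\gamma^{-4}$, since otherwise there is no such $\mu$.

### 2. Soft energy bins

Start from $k_1=\gamma^{-3}$, and set $k_b=\lceil(1+\gamma)k_{b-1}\rceil$ as long as this is at most $N$. Replace the last term $k_m$ by $N$. Then $m=O(n/\gamma)$, and the bin sizes $M_b=k_b-k_{b-1}$ satisfy
$$\gamma^{-2}\le\gamma k_{b-1}\le M_b\le5\gamma k_{b-1}\qquad(2\le b\le m).$$
Let $f(x)=(1+e^{x/\gamma})^{-1}$. Define $\nu_b$ by $\operatorname{tr}f(H-\nu_b)=k_b$, with $\nu_m=+\infty$, and put $q_b=e^{-\nu_b}/Z_\mu$. For $b\ge2$, put
$$F_b=f(H-\nu_b)-f(H-\nu_{b-1}).$$
These operators are positive and commute with $\sigma$. They satisfy $\operatorname{tr}F_b=M_b$ and $\sum_bF_b=I-f(H-\nu_1)$. All sums over $b$ below start at $2$.

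**Lemma C.1.** $\sum_b\operatorname{tr}(F_b\,|\sigma-q_b|)=O(\gamma)$.

*Proof.* Let $\xi$ have the standard logistic distribution, and put $\tilde\lambda_a=\lambda_ae^{-\gamma\xi}$, where $\lambda_a$ are the eigenvalues of $\sigma$. The corresponding eigenvalue of $F_b$ is $\Pr[q_b\le\tilde\lambda_a<q_{b-1}]$. The sum is therefore at most
$$\sum_a\mathbb E|\tilde\lambda_a-\lambda_a|+\sum_bM_b(q_{b-1}-q_b).$$
The first term is $\mathbb E|e^{-\gamma\xi}-1|=O(\gamma)$. Since $M_b\le5\gamma k_{b-1}=5\gamma\sum_a\Pr[\tilde\lambda_a\ge q_{b-1}]$, the second is at most $5\gamma\sum_a\mathbb E\tilde\lambda_a=O(\gamma)$. ∎

**Lemma C.2.** *If $\|H-H'\|=\Delta\le\gamma/4$, then*
$$\|\sqrt{F_b}-\sqrt{F_b'}\|^2\le C\Delta/\gamma,\qquad\|\sqrt{F_b}-\sqrt{F_b'}\|_2^2\le CM_b\Delta/\gamma^2.$$

*Proof.* Fix $b<m$. Weyl's inequality gives $|\nu_b-\nu_b'|\le\Delta$. Along the segment $X_s$ from $H-\nu_b$ to $H'-\nu_b'$, we thus have $\|\dot X\|\le2\Delta$ and $\operatorname{tr}f(X_s)\le e^{2\Delta/\gamma}k_b\le2k_b$.

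The Fourier transform of $f'$ has $L^1$ norm $O(1/\gamma)$, so $\|\frac d{ds}f(X_s)\|\le C\Delta/\gamma$. For the trace norm, the divided differences of $f$ obey $|f^{[1]}(x,y)|\le(f(x)+f(y))/\gamma$. In an eigenbasis of $X_s$, and for $\|Y\|\le1$, Cauchy–Schwarz on rows and columns gives
$$\Big|\operatorname{tr}Y\frac d{ds}f(X_s)\Big|\le\frac1\gamma\sum_{a,a'}(f_a+f_{a'})|Y_{a'a}||\dot X_{aa'}|\le\frac{8k_b\Delta}\gamma.$$
The term $f(H-\nu_m)=I$ is constant. Using $k_b\le2M_b/\gamma$, we obtain $\|F_b-F_b'\|\le C\Delta/\gamma$ and $\|F_b-F_b'\|_1\le CM_b\Delta/\gamma^2$. The claim follows from $\|\sqrt F-\sqrt{F'}\|^2\le\|F-F'\|$ and $\|\sqrt F-\sqrt{F'}\|_2^2\le\|F-F'\|_1$ [19]. ∎

### 3. A random frame

Let $G_b$ be independent $N\times N_b$ standard real Gaussian matrices, where $N_b=\lfloor(1-\eta)M_b\rfloor$. They do not depend on $\mu$. Concatenate the blocks
$$A(\mu)=\big[\,M_b^{-1/2}\sqrt{F_b}\;G_b\,\big]_{b=2}^m.$$
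Let $q$ be the diagonal matrix with value $q_b$ on block $b$. Then
$$\mathbb EA^\dagger A=I,\qquad\mathbb EAA^\dagger\preceq(1-\eta)I. \tag{C2}$$

**Lemma C.3.** *Fix $\mu,\mu'$ with $\|\mu-\mu'\|_\infty\le\gamma^3$. Each of the following fails with probability at most $e^{-B^2/2}$:*
$$A^\dagger A\succeq(\eta/4)^2I,\qquad\|\sqrt\sigma A-A\sqrt q\|_2\le\eta^2,\qquad\|A(\mu)-A(\mu')\|\le\eta^2.$$

*Proof.* Write $A=\sum_ig_iA_i$. By (C2), $\sum_iA_i\otimes\ell_i$ is an isometry, while $\|\sum_iA_i\otimes\ell_i^\dagger\|\le\sqrt{1-\eta}$. Their sum $A_{\rm free}$ therefore satisfies $A_{\rm free}^\dagger A_{\rm free}\succeq\eta^2/4$. Consider
$$X=\begin{pmatrix}-I&A\\A^\dagger&0\end{pmatrix}.$$
By the Schur complement, $z\ne-1$ is in the spectrum of $X$ exactly when $z(1+z)$ is in that of $A^\dagger A$. The same holds for the free operators. So the spectrum of $X_{\rm free}$ avoids $(-1,\eta^2/8)$.

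Since $\|F_b\|/M_b\le\gamma^2$, the second Gaussian bound applies with $v=\sqrt2\gamma$. At $t=B$, its error is $O(B\sqrt\gamma)\le\eta^2/16$. Hence $X$ has no eigenvalue in $[0,\eta^2/16)$. A singular value $s$ of $A$ produces an eigenvalue of $X$ in $[0,s^2]$, which proves the first claim.

Next, Lemma C.1 gives
$$\mathbb E\|\sqrt\sigma A-A\sqrt q\|_2^2\le\sum_b\operatorname{tr}F_b(\sqrt\sigma-\sqrt{q_b})^2=O(\gamma).$$
The norm of a centered Gaussian vector exceeds $1+B$ times its root mean square with probability at most $e^{-B^2/2}$. This proves the second claim.

For the third, $\|H-H'\|\le B^2\gamma^3$. By Lemma C.2, the first Gaussian bound applies to $A(\mu)-A(\mu')$ with $w=O(B^3\gamma)=O(\eta^4B^{-5})$. The failure probability is at most $2Ne^{-cB^5}$. ∎

Cover the cube by a grid of mesh $\gamma^3$. There are $e^{O(B\log B)}$ pairs of grid points. We can therefore fix the $G_b$ so that Lemma C.3 holds at all grid points and for all pairs in a common cell.

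Replace $A$ by the multilinear interpolation of its grid values. The interpolant is within $\eta^2$ of its value at any corner of the cell, so its singular values are at least $\eta/8$. The isometry $V=\operatorname{pol}(A)$ has Lipschitz constant at most $16p\eta\gamma^{-3}\le\gamma^{-3}$.

### 4. Completion to a unitary

Put $J=10\gamma^{-3}$ and $\Pi_j=I-V(j\mu/J)V(j\mu/J)^\dagger$ for $0\le j\le J$. Then $\|\Pi_j-\Pi_{j-1}\|\le1/5$. The matrix
$$\Pi_j\Pi_{j-1}+(I-\Pi_j)(I-\Pi_{j-1})=I+(\Pi_j-\Pi_{j-1})(2\Pi_{j-1}-I)$$
has singular values at least $4/5$ and intertwines $\Pi_{j-1}$ with $\Pi_j$. By (C1), its unitary polar factor $W_j$ intertwines them too. Each $W_j$ is $O(\gamma^{-3})$-Lipschitz in $\mu$.

Fix an isometry $V_\perp$ onto $\operatorname{ran}\Pi_0$, which does not depend on $\mu$. Then
$$U(\mu)=\big[\,V(\mu),\ W_J\cdots W_1V_\perp\,\big]$$
is unitary and $O(\gamma^{-6})$-Lipschitz.

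### 5. The losses

Suppose that $\|\sigma_\mu\|\le\gamma^4$. Let $\sigma$, $V$ and $q$ be the values at a corner of the cell containing $\mu$. Then $\|\sigma\|\le2\gamma^4$, so $\operatorname{tr}\sigma f(H-\nu_1)\le2\gamma$. Lemma C.1 gives $\sum_bM_bq_b=1+O(\gamma)$, and hence $\operatorname{tr}q=1+O(\eta)$.

By (C1) and Lemma C.3, $\|\sqrt\sigma V-V\sqrt q\|_2\le8\eta$. Therefore
$$\|\sqrt\sigma-V\sqrt qV^\dagger\|_2^2\le1-\operatorname{tr}q+16\eta\sqrt{\operatorname{tr}q}=O(\eta),$$
and so $\|\sigma-VqV^\dagger\|_1=O(\sqrt\eta)$. We also have $\|V(\mu)-V\|\le16\eta$ and $D(\sigma_\mu\|\sigma)\le2B^2\gamma^3$. By Pinsker's inequality, the state $\rho=V(\mu)qV(\mu)^\dagger/\operatorname{tr}q$ satisfies
$$\|\rho-\sigma_\mu\|_1=O(B^{-4}).$$
This state is diagonal in the basis $U(\mu)$, so the dephased target is equally close to it. Fannes' inequality gives $\mathcal L=O(B^{-3})$. Since $\|\beta K_\mu\|\le B^2$, it also gives
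$$\mathcal L'\le\beta\operatorname{tr}[(\rho-\sigma_\mu)K_\mu]+S(\sigma_\mu)-S(\rho)=O(B^{-2}).$$
Both losses are at most $1/B\le\varepsilon$. ∎

## Appendix D: Chern numbers and Lipschitz constants

Chern numbers are a standard obstruction in approximate matrix problems [20]. We need a bound in terms of Hilbert–Schmidt weight.

**Lemma D.1.** *Let $Q$ be a projector-valued map on $S^2$ that is $L$-Lipschitz in operator norm, with $L\ge1$. Its Chern number satisfies*
$$|c_1(Q)|\le CL^2\int_{S^2}\|Q_{\rm off}\|_2^2.$$

*Proof.* Extend $Q$ to $\mathbb R^3\setminus\{0\}$ so that it is constant along rays. Convolve with a radial mollifier of radius $c/L$, obtaining $\bar Q$ with $\|\bar Q-Q\|\le1/10$ on $S^2$. Let $e(h)^2$ be the mean of $\|Q_{\rm off}\|_2^2$ over the ball of that radius about $h$. Rotation invariance gives $\int_{S^2}e^2=\int_{S^2}\|Q_{\rm off}\|_2^2$. For any unit tangential derivative $\partial$,
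$$\|\bar Q_{\rm off}\|_2\le Ce,\qquad\|\partial\bar Q_{\rm off}\|_2\le CLe,\qquad\|\partial\bar Q\|\le CL. \tag{D1}$$

Fix a real $\chi\in C_c^\infty(\mathbb R)$ that equals $0$ on $[-0.1,0.1]$ and $1$ on $[0.9,1.1]$. Then $\tilde Q=\chi(\bar Q)$ is a smooth projector within distance $1/5$ of $Q$, so it has the same Chern number.

Let $\bar D$ be the diagonal part of $\bar Q$. The Fourier representation of $\chi$ and Duhamel's formula give $\|\partial\tilde Q\|\le CL$ and
$$\|\chi(\bar Q)-\chi(\bar D)\|_2\le C\|\bar Q_{\rm off}\|_2,$$
$$\|\partial(\chi(\bar Q)-\chi(\bar D))\|_2\le C\|\partial\bar Q_{\rm off}\|_2+CL\|\bar Q_{\rm off}\|_2.$$
Since $\chi(\bar D)$ is diagonal, (D1) holds for $\tilde Q$ as well.

Now use
$$|c_1(Q)|=\frac1{2\pi}\Big|\int_{S^2}\operatorname{tr}\tilde Q\,[\partial_1\tilde Q,\partial_2\tilde Q]\Big|,$$
and split each of the three factors into its diagonal and off-diagonal parts. The term with no off-diagonal factor vanishes because diagonal matrices commute. Terms with exactly one are traceless. In each remaining term, bound two off-diagonal factors in Hilbert–Schmidt norm and the third factor in operator norm. Each such term is at most $CL^2e^2$. ∎

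*Proof of Theorem V.2.* Let $p_\pm=e^{\pm\beta}/(2\cosh\beta)$. For $0\le k<n$, let $P_k(h)$ project onto the states with at most $k$ spins opposed to the field. Then
$$\sqrt{\sigma_h}=p_-^{n/2}I+\sum_{k=0}^{n-1}d_kP_k,\qquad d_k^2=p_+^{n-1-k}p_-^k\,(1-\operatorname{sech}\beta),\quad d_k>0.$$
The projector $Q_k=U^\dagger P_kU$ is $O(n+\Lambda)$-Lipschitz. Each product state with $j$ opposed spins contributes a line bundle of Chern number $n-2j$, up to a common sign. So
$$|c_1(Q_k)|=\sum_{j\le k}\binom nj(n-2j)=n\binom{n-1}k.$$

Let $\Gamma$ be a random sign matrix that is diagonal in the basis $U(h)$. For any $X$, we have $\mathbb E\|[X,\Gamma]\|_2^2=2\|(U^\dagger XU)_{\rm off}\|_2^2$. In an eigenbasis of $\sigma_h$, the inequality $(\sum d_k)^2\ge\sum d_k^2$, applied entry by entry, gives $\|[\sqrt{\sigma_h},\Gamma]\|_2^2\ge\sum_kd_k^2\|[P_k,\Gamma]\|_2^2$. By (1), either loss is therefore at least $\sum_kd_k^2\|(Q_k)_{\rm off}\|_2^2$.

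Averaging over $S^2$ and applying Lemma D.1 bounds the average loss below by
$$\frac c{(n+\Lambda)^2}\sum_{k=0}^{n-1}d_k^2\;n\binom{n-1}k=c\,\frac{n\,(1-\operatorname{sech}\beta)}{(n+\Lambda)^2}.\qquad∎$$
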